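# Doob's Inequality for Spatial Mixingales and the Geometry of Network Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Doob's maximal inequality and Kolmogorov's strong law criterion hold for the spatial mixingales of Kuersteiner (2019). The answer depends on the metric space in which the agents' characteristics lie. For self-similar spaces a complete classification is obtained. Apart from the case of finite range, both results hold if and only if the mixingale coefficients satisfy a McLeish-type size condition and the space has the weak Besicovitch covering property. They hold in $\mathbb R^d$ for every distribution of characteristics and every ordering of the sample, with a best constant that grows exponentially in $d$. In the hyperbolic plane, in Hilbert space and in the geometry of the $\beta$-model they fail at every strictly positive rate of decay, however fast. In any metric space the loss in the maximal inequality is at most $\log n$, rather than the usual $\log^2 n$. This is optimal up to a factor $\log\log n$.

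## 1 Introduction

Almost sure limit theory for dependent time series rests on an inequality of McLeish (1975). If $X_i$ is a mixingale of size $-1/2$ with scale constants $c_i$, then

$$E\max_{k\le n}\Big(\sum_{i\le k}X_i\Big)^2\le C\sum_{i\le n}c_i^2. \tag{D}$$

This extends Doob's inequality. It gives the strong law under Kolmogorov's criterion $\sum c_i^2/i^2<\infty$, and so allows for unrestricted heteroskedasticity up to that bound.

Kuersteiner (2019) carries the mixingale concept over to networks. The past of an observation is replaced by all agents that are distant from it, and distance is determined by random characteristics. He notes that a version of Doob's inequality appears hard to obtain. His strong law uses instead the Rademacher–Menshov method in the form given by Stout (1974), which costs a factor $\log^2 n$.

This paper asks whether (D) is true for spatial mixingales. One might expect the answer to depend on the speed at which dependence decays, or on how the sample is numbered. It turns out that there is a separate, geometric obstruction. Call an agent a hub if it is among the close neighbors of very many others. If the space of characteristics limits the formation of hubs, (D) holds at McLeish's size in every ordering. If it allows hubs to be nested indefinitely, no strictly positive rate of decay is sufficient. For self-similar spaces these are the only two cases (Theorem 4).

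There is a sizable literature on limit theory for spatial and network data. Dedecker (1998, 2001) treats random fields on $\mathbb Z^d$ under conditional mean restrictions. Jenish and Prucha (2009) consider mixing fields on separated subsets of $\mathbb R^d$. Kojevnikov, Marmer and Song (2021) and Sasaki (2025) prove pointwise and uniform laws of large numbers under $\psi$-dependence on graphs. Jiang, Wang, Wu and Xu (2025) develop a limit theory that uses no metric. These papers do not determine when (D) holds. For time series, the optimality of McLeish's conditions for the central limit theorem was shown by Dedecker (2015). For rearranged martingale differences, Karagulyan (2020) shows that the loss in (D) is at most $\log n$. Spatial mixingales need not be martingale differences in any order.

Several tools are borrowed. The upper bounds start from a pathwise form of Doob's inequality, which goes back to Garsia. It was used for dependent sequences by Dedecker and Rio (2000) and is developed by Acciaio et al. (2013). The telescoping argument follows Dedecker (1998). The control of hubs is the lemma of Stone (1977), extended to metric spaces by Collins, Kumari and Pestov (2020). The counterexample adapts the classical rearrangement of the Haar system due to Olevskii and Ul'yanov (see Kashin and Saakyan, 1989). A related role of the Besicovitch constant, for the Hardy–Littlewood maximal operator, was found by Aldaz (2021).

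## 2 Spatial Mixingales

Agents are indexed by $\{1,\dots,n\}$ or by $\mathbb N$. Agent $i$ has characteristics $\zeta_i$ in a metric space $(\mathcal X,\rho)$ and a real network statistic $v_i$. Write $\rho_{ij}=\rho(\zeta_i,\zeta_j)$. In the notation of Kuersteiner (2019), $g_{ij}=\Lambda(\rho_{ij})$. All probabilities are conditional on $\zeta=(\zeta_i)$, whose distribution is unrestricted, and $\|\cdot\|$ is the conditional $L_2$ norm. A single row of his triangular array is considered. Let

$$X_i=v_i-E[v_i\mid\zeta],\qquad S_n=\sum_{i\le n}X_i,\qquad M_n=\max_{k\le n}|S_k|,$$

and let $\mathcal B_i^k=\sigma(X_j:j\ne i,\ \rho_{ij}\ge k)$. The spatial mixingale condition is

$$\|X_i\|\le c_i,\qquad \|E[X_i\mid\mathcal B_i^k]\|\le c_i\psi_{i,k}, \tag{1}$$

where $\psi_{i,k}$ may be taken nonincreasing in $k$. Kuersteiner's sparsity assumption is an averaged and weighted form of

$$\sup_i\sum_{j\ne i}\psi_{i,\rho_{ij}}\le K_0. \tag{2}$$

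To separate the decay of dependence from the density of agents, it is convenient to measure distance by the rank

$$r_{ij}=\#\{l:\rho_{il}\le\rho_{ij}\}.$$

For each $i$, at most $m$ agents $j$ have $r_{ij}\le m$.

**Definition 1.** A *rate* is a nonincreasing function $\theta:\mathbb N\to[0,1]$ with $\theta(1)=1$ and $\theta(m)\to0=\theta(\infty)$. The collection $(X_i)$ is a *$\theta$-mixingale* with constants $c_i\ge0$ if $\|X_i\|\le c_i$ and

$$\|E[X_i\mid\mathcal B_i^{\rho_{ij}}]\|\le c_i\,\theta(r_{ij})\quad\text{for all }j\ne i.$$

Set $\theta_l=\theta(2^l)$ and $\Theta=\sum_{l\ge0}2^{l/2}\theta_l$.

The property is preserved by renumbering, by passing to a subcollection, and by multiplying each $X_i$ by a scalar $a_i$ and $c_i$ by $|a_i|$. One has $\Theta<\infty$ exactly when $\sum_m\theta(m)/\sqrt m<\infty$, which is the counterpart of size $-1/2$.

Condition (2) gives $\psi_{i,\rho_{ij}}\le K_0/(r_{ij}-1)$. It therefore implies Definition 1 with $\Theta$ bounded in terms of $K_0$. Conversely, a $\theta$-mixingale with $\sum\theta(m)<\infty$ satisfies (2). The positive results below thus apply under (2), and the counterexamples can be chosen to satisfy it.

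Two quantities describe the geometry. All balls are closed.

**Definition 2.** The *hub index* of a finite sample is

$$H=\max\Big\{1,\ \max_{j,m}\ \frac1m\#\{i\ne j:r_{ij}\le m\}\Big\}.$$

A *Besicovitch family* is a finite family of balls that have a common point and none of which contains the center of another. Let $B=B(\mathcal X)$ be the supremum of the cardinalities of such families. The space has the *weak Besicovitch covering property* if $B<\infty$.

The index $H$ can be computed from the observed characteristics, while $B$ is a property of the space. They are linked by Stone's lemma.

**Lemma 1.** Every finite sample in $\mathcal X$ satisfies $H\le B$.

## 3 Laws of Large Numbers

Below, $C$ and $c$ denote positive absolute constants. The first result shows that, for a single row, the factor $\log^2n$ in Theorem 1 of Kuersteiner (2019) is not needed if his cross terms are kept.

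**Lemma 2.** Under (1),

$$EM_n^2\le16\sum_{i\le n}c_i\Big(c_i+\sum_{j\le n,\,j\ne i}c_j\psi_{i,\rho_{ij}}\Big).$$

This falls short of (D). Condition (2) bounds the row sums of the matrix $(\psi_{i,\rho_{ij}})$, but a hub produces a large column sum. The next theorem shows that hubs do not affect the variance, and bounds their effect on the maximum.

**Theorem 1.** Let $X_1,\dots,X_n$ be a $\theta$-mixingale with $\Theta<\infty$, in any metric space. Then

(i) $ES_n^2\le16\,\Theta^2\sum c_i^2$;

(ii) $EM_n^2\le C\,\Theta^2\min\{H,\log(2n)\}\sum c_i^2$.

If the $c_i$ are within a factor of two of each other, the minimum in (ii) can be omitted. Part (i) and the logarithmic bound in (ii) remain valid if each agent has its own rate, with $\Theta$ the largest of the corresponding sums.

Almost sure convergence follows.

**Theorem 2.** Let $(X_i)_{i\in\mathbb N}$ be a $\theta$-mixingale with $\Theta<\infty$. If $\sum c_i^2\log(i+1)<\infty$, then $S_n$ converges almost surely. If $\sum c_i^2\log(i+1)/i^2<\infty$, then $S_n/n\to0$ almost surely. When $B<\infty$, both statements hold without the logarithm.

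## 4 Necessary Conditions

This section shows that the geometric condition cannot be traded for faster decay. Say that $\mathcal X$ has *property $\mathrm S_b$* if, for every bounded set $F$, there is a Besicovitch family of $b$ balls each of which contains $F$.

**Theorem 3.** Suppose that $\mathcal X$ has property $\mathrm S_b$ for every $b$. Let $\theta$ be any rate with $\theta(m)>0$ for all $m$. Then there are locations in $\mathcal X$ and a $\theta$-mixingale such that

$$\sum_i c_i^2/i^2<\infty\qquad\text{and}\qquad\limsup_n|S_n|/n>0\quad\text{almost surely.}$$

In particular, (D) fails for every constant $C$.

The mechanism is as follows. A large group of agents with small $c_i$ determines, through the sign of its sum and with some noise, which of two smaller groups of hubs is active. Each member has a negligible effect on that choice. The hubs in turn select among hubs of the next order. A suitable numbering then makes the partial sums collect a positive contribution from every layer.

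Call $\mathcal X$ *self-similar* if it has at least two points, its isometry group is transitive, and some bijection of $\mathcal X$ multiplies all distances by a constant $\kappa>1$. Normed spaces and Carnot groups with homogeneous distances are examples. The main result can now be stated.

**Theorem 4.** Let $\mathcal X$ be self-similar and let $\theta$ be a rate. The following are equivalent.

(i) Inequality (D) holds, with a constant depending only on $\mathcal X$ and $\theta$, for all finite $\theta$-mixingales located in $\mathcal X$.

(ii) For all $\theta$-mixingales located in $\mathcal X$, $\sum c_i^2<\infty$ implies that $S_n$ converges almost surely.

(iii) For all $\theta$-mixingales located in $\mathcal X$, $\sum c_i^2/i^2<\infty$ implies that $S_n/n\to0$ almost surely.

(iv) Either $\theta(m)=0$ for some $m$, or both $\sum_m\theta(m)/\sqrt m<\infty$ and $B(\mathcal X)<\infty$.

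The classification has a quantitative form. Let $D_n(\mathcal X)$ be the supremum of $EM_{n'}^2/(\Theta^2\sum c_i^2)$ over all rates with $\Theta<\infty$ and all $\theta$-mixingales of $n'\le n$ agents located in $\mathcal X$.

**Theorem 5.** If $\mathcal X$ is self-similar and $n\ge3$, then

$$c\min\Big\{\sqrt B,\ \frac{\log n}{\log\log n}\Big\}\le D_n(\mathcal X)\le C\min\{B,\ \log n\}.$$

If agents may have individual rates, the order $\log n$ in Theorem 1 is attained, even for $\mathcal X=\mathbb R$.

## 5 Network Model

Consider models in which the probability of a link is a decreasing function of $\rho_{ij}$. Latent space models use Euclidean, spherical or hyperbolic distance (Hoff, Raftery and Handcock, 2002; Krioukov et al., 2010; Lubold, Chandrasekhar and McCormick, 2023). In the $\beta$-model, extended by Graham (2017), the link probability is an increasing function of $\beta_i+\beta_j$. For negative fixed effects, put $\zeta_i=-\beta_i$. The resulting space is $(0,\infty)$ with $\rho(x,y)=x+y$ for $x\ne y$.

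**Proposition 1.**

(i) If $\Theta<\infty$, then (D) holds in $\mathbb R^d$ under any norm, with constant $C3^d\Theta^2$. It also holds on spheres.

(ii) For the Euclidean norm, $ce^{d/16}\le\sup_nD_n(\mathbb R^d)\le C3^d$.

(iii) The hyperbolic plane, infinite-dimensional Hilbert space and the space of the $\beta$-model have property $\mathrm S_b$ for every $b$. Theorem 3 applies to each of them.

Part (i) requires no minimum distance between agents and no independence of their characteristics. Part (iii) concerns what the mixingale assumption implies in these geometries. It does not assert that a particular statistic, such as the degree, behaves badly. For a given sample, Theorem 1 still applies with the realized $H$.

Finite dimension is not the relevant criterion. The Heisenberg group has $B=\infty$ under the Korányi distance, and $B<\infty$ under a bi-Lipschitz equivalent homogeneous distance. See Le Donne and Rigot (2017, Section 1 and Theorem 1.14), who attribute the first fact to Korányi and Reimann and to Sawyer and Wheeden. By Theorem 4, (D) fails for the first distance and holds for the second whenever $\theta>0$ and $\Theta<\infty$.

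## 6 Conclusion

For spatial mixingales, Doob's inequality is a statement about the space of characteristics as well as about dependence. At McLeish's size it can fail only when hubs and heteroskedasticity are both present, and then by at most one logarithm.

Two questions remain open. The first is to close the gaps in Theorem 5. The second is to classify spaces that are not self-similar, for which $B<\infty$ is sufficient but not necessary. For example, an infinite star with unit edges has $B=\infty$. It is the union of two subspaces with $B=1$, its center and its leaves, and so it satisfies (D).

## A Appendix

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** Fix $j$ and $m$, and let $U=\{i\ne j:r_{ij}\le m\}$. For $i\in U$, the ball with center $\zeta_i$ and radius $\rho_{ij}$ contains $\zeta_j$ and at most $m$ agents. Select a ball of largest radius, delete from $U$ all agents located in it, and repeat.

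A later center lies outside every earlier ball. Since the radii do not increase, an earlier center also lies outside every later ball. The selected balls form a Besicovitch family, so there are at most $B$ of them. Hence $|U|\le Bm$. ∎

For $x\in\mathbb R^n$ and $A\subset\{1,\dots,n\}$, let $x^A$ be $x$ with the coordinates outside $A$ set to zero. Let $M(x)=\max_k|x_1+\dots+x_k|$, and put

$$M_A=M(X^A),\qquad S_A=\sum_{i\in A}X_i,\qquad c(A)=\Big(\sum_{i\in A}c_i^2\Big)^{1/2}.$$

**Lemma A.1.** Let $T_0,\dots,T_L$ partition $\{1,\dots,n\}$, and put $U_l=T_l\cup\dots\cup T_L$. Suppose that $\|E[X_i\mid X_j,\,j\in U_l]\|\le\alpha_l$ for each $l$. If $G(0)=0$ and $|G(x)-G(y)|\le N(x-y)$ for a seminorm $N$, then

$$|E[X_iG(X)]|\le\sum_l\alpha_l\|N(X^{T_l})\|.$$

**Proof.** With $U_{L+1}=\emptyset$, write $G(X)=\sum_l\big(G(X^{U_l})-G(X^{U_{l+1}})\big)$. The $l$-th term is a function of $(X_j)_{j\in U_l}$ and is bounded in absolute value by $N(X^{T_l})$. Condition on these variables and apply the Cauchy–Schwarz inequality. ∎

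**Lemma A.2.** There are functions $G_i$ with $G_i(0)=0$ and $|G_i(x)-G_i(y)|\le16M(x-y)$ such that $M(x)^2\le\sum_ix_iG_i(x)$.

**Proof.** Let $s_k=x_1+\dots+x_k$, $s_0=0$ and $m_k=m_k(x)=\max_{0\le j\le k}s_j$. Then $m_k^2-m_{k-1}^2\le2s_k(m_k-m_{k-1})$. Summation by parts gives

$$m_n^2\le2s_nm_n-2\sum_km_{k-1}x_k.$$

Since $2s_nm_n\le m_n^2/2+2s_n^2$, it follows that $m_n^2\le4s_n^2-4\sum_km_{k-1}x_k$. Add the same inequality for $-x$, and take $G_i(x)=8s_n-4m_{i-1}(x)+4m_{i-1}(-x)$. ∎

**Proof of Lemma 2.** Apply Lemma A.1 to each $G_i$. Use the partition into singletons that starts with $\{i\}$ and continues in order of increasing distance from $i$. ∎

**Proof of Theorem 1.** Define $T_{i,0}=\{i\}$ and, for $l\ge1$,

$$T_{i,l}=\{j\ne i:2^l\le r_{ij}<2^{l+1}\}.$$

For this partition Lemma A.1 applies with $\alpha_l=c_i\theta_l$. Moreover,

$$|T_{i,l}|\le2^{l+1},\qquad\#\{i:j\in T_{i,l}\}\le2^{l+1}H. \tag{A.1}$$

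In each step below, $\lambda$ is the smallest constant in an inequality over finitely many sets $A$. It is finite because $X_i=0$ whenever $c_i=0$.

For (i), let $\lambda$ be the smallest constant with $\|S_A\|\le\lambda c(A)$ for all $A$. Choose a linear order $\prec$ such that $j\prec i$ implies $c_j\le c_i$. Then

$$S_A^2=\sum_{i\in A}X_i\Big(X_i+2\sum_{j\in A,\ j\prec i}X_j\Big).$$

Apply Lemma A.1 to the linear function in parentheses, with $N$ its absolute value. For $l\ge1$, the set $\{j\in A\cap T_{i,l}:j\prec i\}$ has $c(\cdot)\le2^{(l+1)/2}c_i$. The $i$-th term therefore has expectation at most $c_i^2(1+2\sqrt2\,\Theta\lambda)$. Thus $\lambda^2\le1+2\sqrt2\,\Theta\lambda$. As $\Theta\ge1$, this gives $\lambda\le4\Theta$.

For (ii), apply Lemma A.2 to $X^A$ and Lemma A.1 to $x\mapsto G_i(x^A)$. The result is

$$EM_A^2\le16\sum_{i\in A}c_i\sum_l\theta_l\,\|M_{A\cap T_{i,l}}\|. \tag{A.2}$$

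Now let $\lambda$ be the smallest constant with $\|M_A\|\le\lambda c(A)$ for all $A$. By the Cauchy–Schwarz inequality and the second bound in (A.1),

$$\sum_{i\in A}c_i\,c(A\cap T_{i,l})\le\sqrt{2^{l+1}H}\,c(A)^2.$$

Substitution in (A.2) gives $\lambda^2\le16\sqrt{2H}\,\Theta\lambda$, that is, $\lambda^2\le512H\Theta^2$.

Next, let $A_0$ be a set on which the $c_i$ are within a factor of two, and define $\lambda$ using only subsets of $A_0$. For $i\in A\subset A_0$, the first bound in (A.1) gives $c(A\cap T_{i,l})\le2^{(l+3)/2}c_i$. Then (A.2) yields

$$\|M_{A_0}\|\le32\sqrt2\,\Theta\,c(A_0). \tag{A.3}$$

Finally, put $\bar c=\max c_i$ and $q=\lceil\log_2n\rceil$. Let $A_t=\{i:2^{-t}\bar c<c_i\le2^{1-t}\bar c\}$ for $t=1,\dots,q$. The remaining $c_i$ sum to at most $\bar c$. By (A.3),

$$\|M_n\|\le32\sqrt2\,\Theta\sum_{t\le q}c(A_t)+\bar c\le\big(32\sqrt{2q}\,\Theta+1\big)\Big(\sum c_i^2\Big)^{1/2}.$$

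In the proofs of (i) and (A.3), the sum over $l$ is taken separately for each $i$. These proofs therefore allow individual rates. ∎

**Proof of Theorem 2.** Suppose that $\sum c_i^2\log(i+1)<\infty$. By Theorem 1(i), $S_n$ has an $L_2$ limit $S$, and

$$\sum_kE(S-S_{2^k})^2\le16\Theta^2\sum_k\sum_{i>2^k}c_i^2<\infty.$$

By Theorem 1(ii),

$$\sum_kE\max_{2^k<n\le2^{k+1}}(S_n-S_{2^k})^2\le C\Theta^2\sum_k(k+1)\sum_{2^k<i\le2^{k+1}}c_i^2<\infty.$$

Hence $S_n\to S$ almost surely.

If $B<\infty$ and $\sum c_i^2<\infty$, Lemma 1 and Theorem 1(ii) give

$$E\sup_{n>a}(S_n-S_a)^2\le CB\Theta^2\sum_{i>a}c_i^2\to0\quad\text{as }a\to\infty,$$

so $S_n$ is almost surely Cauchy. The strong laws follow by applying these results to $X_i/i$ and using Kronecker's lemma. ∎

### A.2 Proofs for Section 4

The counterexamples use the following *tree system*. Fix a depth $K$ and positive integers $n_1,\dots,n_K$. Independently for each level $k$, let $\xi_{k,1},\dots,\xi_{k,n_k}$ be independent fair signs, and put $Z_k=n_k^{-1/2}\sum_a\xi_{k,a}$. Draw a further sign $\epsilon_k$ according to

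$$P(\epsilon_k=e\mid\xi_{k,\cdot})=\tfrac12\big(1+\tfrac e2\sin Z_k\big),\qquad e=\pm1.$$

By symmetry, $\epsilon_k$ is fair.

The agents of level $k$ are the pairs $i=(u,a)$, where $u\in\{-1,1\}^{k-1}$ and $a\le n_k$. With $E_u=\{(\epsilon_1,\dots,\epsilon_{k-1})=u\}$, set

$$X_i=n_k^{-1/2}\xi_{k,a}1_{E_u},\qquad c_i^2=EX_i^2=2^{1-k}/n_k.$$

Then $EX_i=0$ and $\sum c_i^2=K$. The *descendants* of $(u,a)$ are the agents whose word strictly extends $u$.

Number the agents recursively. The subtree of $u$ is listed as the subtree of $(u,-1)$, then the agents with word $u$, then the subtree of $(u,1)$. Let $M$ be the largest absolute partial sum in this order.

**Lemma A.3.**

(i) $EM^2\ge K^2/100$ and $P(M<K/20)\le400/K$.

(ii) Let the tree system be part of a population whose other members are independent of it. Let $i$ be an agent of level $k$. If $\theta(r_{ij})\ge n_k^{-1/2}$ for all descendants $j$ of $i$, then $i$ satisfies Definition 1.

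**Proof.** (i) At each level exactly one word is active, in the sense that $E_u$ occurs, and its agents sum to $Z_k$. The active group of level $k$ precedes all deeper active groups if $\epsilon_k=1$, and follows them if $\epsilon_k=-1$. Hence all active groups with $\epsilon_k=1$ precede all those with $\epsilon_k=-1$. It follows that

$$Y=\sum_kZ_k1\{\epsilon_k=1\}$$

is one of the partial sums. Its terms are independent and have second moments at most one. With $h=n_k^{-1/2}$,

$$E[Z_k1\{\epsilon_k=1\}]=\tfrac14E[Z_k\sin Z_k]=\frac{\sin h}{4h}\cos^{n_k-1}h\ge\frac14\cdot\frac56\cdot\frac12>\frac1{10}.$$

Both claims follow from $M\ge|Y|$, using Chebyshev's inequality for the second.

(ii) Let $i=(u,a)$. Let $\mathcal G$ be generated by the other levels, the rest of the population, $\epsilon_k$, and the $\xi_{k,a'}$ with $a'\ne a$. With $z=Z_k-h\xi_{k,a}$, Bayes' formula gives

$$|E[\xi_{k,a}\mid\mathcal G]|=\frac{\frac12|\sin(z+h)-\sin(z-h)|}{2+\frac{\epsilon_k}2\big(\sin(z+h)+\sin(z-h)\big)}\le h.$$

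Let $\phi$ be a square integrable function of $(X_j)_{j\ne i}$. Agents of level $k$ with a word other than $u$ vanish on $E_u$, so $1_{E_u}\phi$ is $\mathcal G$-measurable. Therefore

$$|E[X_i\phi]|\le h^2E[1_{E_u}|\phi|]\le hc_i\|\phi\|. \tag{A.4}$$

Suppose in addition that $\phi$ involves no descendant of $i$. All other agents of deeper levels vanish on $E_u$. Thus $1_{E_u}\phi$ depends only on the lower-numbered levels, the $\xi_{k,a'}$ with $a'\ne a$, and the rest of the population. It is independent of $\xi_{k,a}$, and $E[X_i\phi]=0$.

Now fix $j\ne i$. If $\mathcal B_i^{\rho_{ij}}$ involves no descendant, the conditional expectation in Definition 1 is zero. If it involves a descendant $j'$, then $r_{ij}\le r_{ij'}$. In that case $\theta(r_{ij})\ge h$, and (A.4) applies. ∎

The next lemma turns a sequence of finite examples into a failure of the strong law. A *null agent* has $X_i=0$ and $c_i=0$.

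**Lemma A.4.** Let a $\theta$-mixingale consist of ordered blocks $s=1,2,\dots$ of $p_s$ agents each, together with $p_s$ null agents for each $s$. Suppose that $\sum c_i^2\le2^{-s}$ over block $s$. Suppose also that, almost surely, block $s$ has a partial sum of absolute value at least $1/20$ for all large $s$. Then a renumbered and rescaled version satisfies $\sum c_i^2/i^2<\infty$ and $\limsup|S_n|/n\ge1/40$ almost surely.

**Proof.** List the blocks in order, each preceded by its null agents. Multiply block $s$ by $N_s=2(p_1+\dots+p_s)$. Its indices exceed $N_s/2$, so $\sum c_i^2/i^2\le4\sum2^{-s}$. For all large $s$, two partial sums with indices in $[N_s/2,N_s]$ differ by at least $N_s/20$. One of them has $|S_n|/n\ge1/40$. ∎

**Proof of Theorem 3.** Note first that if two or more balls of a Besicovitch family contain $F$, then all of their centers lie outside $F$.

Block $s$ will be an independent tree system of depth $K_s=2^s$, divided by $K_s$. Treat the blocks in order. Within block $s$, place the levels in the order $k=K_s,\dots,1$, and then place the null agents. At each step let $m$ be the number of agents already placed. Let $F$ be a nonempty bounded set that contains their locations and all balls used so far.

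To place level $k$, choose $n_k\ge\max\{2,\theta(m+1)^{-2}\}$. Take a Besicovitch family of $2^{k-1}n_k$ balls containing $F$, and put one agent at each center. The null agents are put at any point outside the current $F$.

The ball of an agent $i$ contains $i$ and the $m$ earlier agents. It contains no other agent of the same step, and no agent placed later. The descendants of $i$ are among the earlier agents, so they satisfy $r_{ij}\le m+1$. By Lemma A.3(ii), the whole population is a $\theta$-mixingale.

Block $s$ has $\sum c_i^2=2^{-s}$. Lemma A.3(i) and the Borel–Cantelli lemma give the remaining hypothesis of Lemma A.4, which proves the first claim. Each block is itself a $\theta$-mixingale and has $EM^2\ge(K_s/100)\sum c_i^2$. Thus (D) fails. ∎

**Lemma A.5.** A self-similar space has property $\mathrm S_b$ for every finite $b\le B$. Moreover, every bounded set has isometric copies arbitrarily far from any given bounded set.

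**Proof.** Take a Besicovitch family of $b$ balls with common point $x$. Enlarge all radii by a small $\eta>0$. The family remains Besicovitch, and each ball now contains the ball of radius $\eta$ about $x$. A power of the dilation makes this common ball arbitrarily large, and an isometry moves its center to any point. The second claim holds because the space is unbounded and its isometry group is transitive. ∎

**Proof of Theorem 4.** The implications (i) ⇒ (ii) ⇒ (iii) follow as in the proof of Theorem 2.

*(iv) implies (i).* If $\Theta<\infty$ and $B<\infty$, use Lemma 1 and Theorem 1. Suppose instead that $\theta(m)=0$ for $m>m_0$. Join $i$ and $j$ if $r_{ij}\le m_0$ or $r_{ji}\le m_0$. Any $p$ agents span at most $(m_0-1)p$ edges, so every subgraph has a vertex of degree at most $2m_0-2$. The graph can therefore be colored with $2m_0-1$ colors.

Within a color class, each $X_i$ has conditional mean zero given the others. Each class is thus a martingale difference sequence. Doob's inequality gives $EM_n^2\le4(2m_0-1)\sum c_i^2$.

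*(iii) implies (iv).* Let $\theta$ be strictly positive. If $B=\infty$, then (iii) fails by Lemma A.5 and Theorem 3. It remains to show that (iii) fails when $\Theta=\infty$.

Put $\delta_l=(\theta_l^2-\theta_{l+1}^2)^{1/2}$ and $a_l=2^{-l/2}\delta_l$. Since $\theta_l\le\sum_{t\ge l}\delta_t$, the assumption $\Theta=\infty$ implies $\sum_l2^{l/2}\delta_l=\infty$.

Let $F_0$ be a point. Let $F_l$ be the union of $F_{l-1}$ and an isometric copy whose distance from $F_{l-1}$ exceeds $\operatorname{diam}F_{l-1}$. Put one agent at each point of $F_L$, and let $Q_l(i)$ be the copy of $F_l$ that contains $i$. For independent standard normal variables $\eta_i$ and $\eta_Q$, define

$$X_i=\eta_i+\sum_{l=1}^L\sqrt{a_l}\,\eta_{Q_l(i)}.$$

Then $\|X_i\|\le3$. Suppose that $j\in Q_l(i)\setminus Q_{l-1}(i)$. By construction $r_{ij}\le2^l$, and $\mathcal B_i^{\rho_{ij}}$ involves only agents outside $Q_{l-1}(i)$.

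Let $\gamma$ be the vector of covariances of $X_i$ with these agents, and let $\Sigma$ be their covariance matrix. Since $\Sigma$ dominates the identity,

$$\|E[X_i\mid\mathcal B_i^{\rho_{ij}}]\|^2\le\gamma'\Sigma^{-1}\gamma\le\gamma'\gamma\le\sum_{t,t'\ge l}\delta_t\delta_{t'}2^{-|t-t'|/2}\le6\theta_l^2.$$

This is therefore a $\theta$-mixingale with $c_i=3$. On the other hand,

$$\frac{\operatorname{Var}\sum_iX_i}{\sum_ic_i^2}=\frac19\Big(1+\sum_{l=1}^L2^{l/2}\delta_l\Big)\to\infty\quad\text{as }L\to\infty.$$

Choose independent rescaled blocks of this kind with $\sum c_i^2=2^{-s}$ and with total variance at least $4^s$. The sum of block $s$ is Gaussian, so its absolute value is below $1/20$ with probability at most $2^{-s}$.

Using Lemma A.5, place the blocks and the sets of null agents so that any two are farther apart than the diameter of either. Ranks within blocks are unchanged, and the union is a $\theta$-mixingale. By the Borel–Cantelli lemma and Lemma A.4, (iii) fails. ∎

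**Proof of Theorem 5.** The upper bound is Theorem 1 together with Lemma 1. A single agent shows that $D_n\ge1$. It therefore suffices to prove that $D_n\ge K/8100$ for every integer $K\ge2$ with $K^2\le B$ and $2K^{2K}\le n$.

Take the tree system with $b=K^2$ and $n_k=b^{K-k+1}$. The size $t_k$ of a subtree rooted at level $k$ satisfies $t_k=n_k+2t_{k+1}$. Since $b\ge4$, induction gives $t_k\le2n_k$. In particular, there are at most $2K^{2K}$ agents.

Place the agents of a word of level $K$ at a single point. Suppose that a subtree rooted at level $k+1$, with all balls used for it, lies in a bounded set $F$. Place its sibling in a disjoint isometric copy $F'$. Take a Besicovitch family of $b$ balls containing $F\cup F'$, and put $n_k/b$ agents of the parent word at each center. Continue in this way up to level one.

Later steps add no agents to these balls. Hence a descendant $j$ of an agent $i$ of level $k$ satisfies

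$$r_{ij}\le n_k/b+2t_{k+1}\le5n_k/b.$$

For $m\ge2$ define $\theta(m)=\max\{n_k^{-1/2}:m\le5n_k/b\}$, where the maximum of the empty set is zero. By Lemma A.3(ii), the system is a $\theta$-mixingale. Also

$$\Theta\le1+\sum_{k\le K}n_k^{-1/2}\,\frac{\sqrt{5n_k/b}}{1-2^{-1/2}}\le9.$$

Lemma A.3(i) now gives $D_n\ge(K^2/100)/(81K)=K/8100$.

For individual rates, take $n_k=4^{K-k}$ and place the $i$-th agent at the point $i\in\mathbb R$. A subtree rooted at level $k$ occupies at most $2n_k$ consecutive integers, so descendants satisfy $r_{ij}\le4n_k$. Give the agents of level $k$ the rate $n_k^{-1/2}1\{m\le4n_k\}$ for $m\ge2$. Each of these rates has $\Theta\le8$. There are $n\le4^K$ agents, and Lemma A.3 gives $EM_n^2\ge\frac1{100}\log_4n\sum c_i^2$. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 1.** (i) Consider a Besicovitch family of at least two balls whose common point is the origin. Write the centers as $\tau_ae_a$, with $\tau_a>0$ and $|e_a|=1$. If $a\ne a'$ and $\tau_a\ge\tau_{a'}$, then

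$$\tau_a<|\tau_ae_a-\tau_{a'}e_{a'}|\le\tau_a-\tau_{a'}+\tau_{a'}|e_a-e_{a'}|.$$

Thus $|e_a-e_{a'}|>1$, and a comparison of volumes gives $B\le3^d$. Lemma 1 and Theorem 1 yield (D). On a sphere, geodesic and chordal distances give the same ranks, so the Euclidean result applies.

(ii) Choose a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are below $1/2$. Every point of the cube has inner product at least $1/2$ with some chosen point. By Hoeffding's inequality, each chosen point accounts for at most a fraction $e^{-d/8}$ of the cube. So at least $e^{d/8}$ points are chosen. The unit balls about them form a Besicovitch family, and Theorem 5 applies.

(iii) In Hilbert space, the unit balls about orthonormal vectors show that $B=\infty$. Lemma A.5 then gives $\mathrm S_b$ for every $b$.

In the hyperbolic plane, let $F$ lie within distance $R$ of a point $o$. Take $b\ge2$ equally spaced points on the circle of radius $t$ about $o$. Their mutual distances $\rho$ satisfy $\sinh(\rho/2)\ge\sinh t\,\sin(\pi/b)$, so $\rho>t+R$ for large $t$. The balls of radius $t+R$ about these points have the required property.

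In the space of the $\beta$-model, a bounded set lies in some $(0,R]$. For distinct $x_1,\dots,x_b>R$, the ball of radius $x_a+R$ about $x_a$ is $\{x_a\}\cup(0,R]$. These balls form the required family. ∎

## References

Acciaio, B., M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.* 23.

Aldaz, J. M. (2021). Kissing numbers and the centered maximal operator. *J. Geom. Anal.* 31.

Collins, B., S. Kumari and V. G. Pestov (2020). Universal consistency of the k-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields* 110.

Dedecker, J. (2001). Exponential inequalities and functional central limit theorems for random fields. *ESAIM Probab. Stat.* 5.

Dedecker, J. (2015). On the optimality of McLeish's conditions for the central limit theorem. *C. R. Math.* 353.

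Dedecker, J. and E. Rio (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Hoff, P., A. Raftery and M. Handcock (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.

Jenish, N. and I. R. Prucha (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. *J. Econometrics* 150.

Jiang, W., Y. Wang, Z. Wu and X. Xu (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Karagulyan, G. A. (2020). On systems of non-overlapping Haar polynomials. *Ark. Mat.* 58. arXiv:1901.09949.

Kashin, B. S. and A. A. Saakyan (1989). *Orthogonal Series*. American Mathematical Society.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. *J. Econometrics* 222.

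Krioukov, D., F. Papadopoulos, M. Kitsak, A. Vahdat and M. Boguñá (2010). Hyperbolic geometry of complex networks. *Phys. Rev. E* 82.

Kuersteiner, G. M. (2019). Limit theorems for data with network structure. arXiv:1908.02375.

Le Donne, E. and S. Rigot (2017). Besicovitch covering property for homogeneous distances on the Heisenberg groups. *J. Eur. Math. Soc.* 19. Numbering as in arXiv:1406.1484.

Lubold, S., A. Chandrasekhar and T. McCormick (2023). Identifying the latent space geometry of network models through analysis of curvature. *J. R. Stat. Soc. B* 85.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3.

Sasaki, Y. (2025). GMM and M estimation under network dependence. arXiv:2503.00290.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Stout, W. F. (1974). *Almost Sure Convergence*. Academic Press.
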